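# A SHARP PENALTY GROWTH CONDITION FOR THE SEQUENTIAL SEMISMOOTH NEWTON METHOD FOR LOW-RANK CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential semismooth Newton method of Li and Qi is known to reach a stationary point of the nearest low-rank correlation matrix problem when its multipliers stay bounded. We ask how fast its penalty parameters $c_k$ may grow if boundedness is not assumed. Consider matrices of order $n$ and rank at most $r$, where $n>r\ge2$, with exactly solved subproblems and a prescribed nondecreasing sequence $\{c_k\}$. We prove that every run that does not stall at infeasible matrices has a stationary accumulation point if and only if $\sum_k(c_0+\cdots+c_k)^{-1/3}=\infty$. One restart prevents stalling. Thus quadratic growth is admissible, whereas the geometric growth of the published method is not. With the published penalty rule and starting point, the method misses stationarity on an open set of data for every $n>r\ge2$. For suitable $n$ and $r$, it also exceeds the optimal distance by any prescribed factor.

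**Key words.** low-rank correlation matrix, augmented Lagrangian, penalty parameter, rank identification, stationary point

**AMS subject classifications.** 65K05, 90C22, 90C26

## 1. Introduction.

This paper concerns the problem

$$\min\ f(X):=\tfrac12\|X-C\|^2\quad\text{s.t.}\quad X\in\Omega_r:=\{X\in\mathcal E:\ \operatorname{rank}(X)\le r\}.\tag{1}$$

Here $\mathcal E:=\{X\in\mathcal S^n:\operatorname{diag}(X)=e,\ X\succeq0\}$ is the set of correlation matrices, $\|\cdot\|$ is the Frobenius norm, and $1\le r<n$. The diagonal of $C$ contributes only a constant, so we assume $\operatorname{diag}(C)=e$. Open sets of data are relative to this affine space.

Li and Qi [7] express the rank constraint as $\langle X,I-U\rangle=0$ for some $U$ with $0\preceq U\preceq I$ and $\operatorname{trace}(U)=r$. Their method starts from $X^0\in\mathcal S^n$ and $\mu_0\ge0$. At iteration $k$, it takes the orthogonal projector $U^k$ onto the span of $r$ leading eigenvectors of $X^k$ and computes

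$$X^{k+1}:=\arg\min_{X\in\mathcal E}\Big\{f(X)+\mu_k\langle X,I-U^k\rangle+\frac{c_k}{2}\langle X,I-U^k\rangle^2\Big\},\tag{2}$$

$$t_{k+1}:=\langle X^{k+1},I-U^k\rangle,\qquad \mu_{k+1}:=\mu_k+c_kt_{k+1}.\tag{3}$$

Subproblem (2) is solved by a semismooth Newton method. We take its solution to be exact, which meets every tolerance in [7, Algorithm 3.1], and we call the resulting infinite sequence a *run*. The penalty rule of [7] is

$$c_{k+1}:=\max\{\rho c_k,\ \mu_{k+1}^{1+\tau}\},\qquad \rho>1.\tag{4}$$

The *standard start* of [7] is the modified principal component analysis (PCA) of the nearest correlation matrix to $C$. It keeps the $r$ leading spectral terms and rescales them to unit diagonal.

Theorem 3.2 of [7] gives stationarity if the iterates and the multipliers of the subproblems converge along a subsequence. That assumption forces $\{\mu_k\}$ to be bounded. It is regarded as mild in [7], whose abstract states the guarantee without it. We ask: *for which penalty sequences does the guarantee hold without an assumption on the multipliers?*

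The closest earlier result we know is due to Lin, Chen, and Ma [8, Thms. 2 and 3]. Their alternating augmented Lagrangian method for the convex robust PCA problem converges for nondecreasing penalties with $\sum_k1/c_k=\infty$, and it may fail when this series converges. The general idea that large penalties can halt an alternating method is therefore known. We will see that the criterion for (2)–(3) is a different one.

For (1), Gao and Sun [4] penalize the sum of the trailing eigenvalues, and Bi and Pan [2] prove that this penalty is exact. Exactness does not control the multipliers generated by (3). Hou, Peng, and Ding [5] note that constraint systems of the above kind have abnormal multipliers at every feasible point of rank $r$. Shen and Mitchell [11] show, for a related rank minimization problem, that limits of stationary points of penalty problems can be nonstationary. The penalty stabilization analysis of Bolte, Sabach, and Teboulle [3] assumes bounded multipliers.

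To state our results, put

$$b_k:=c_0+\cdots+c_k,\qquad \sigma_k:=\sum_{i>r}\lambda_i(X^k).$$

Throughout, $0<c_0\le c_1\le\cdots$. A *rule* gives each $c_k$ as a continuous function of $\mu_0,\dots,\mu_k$; prescribed sequences are included. A rule is *fast* if $c_k\ge\hat c_k$ on all runs, where $\{\hat c_k\}$ is a fixed positive sequence whose partial sums $\hat b_k$ satisfy $\sum_k\hat b_k^{-1/3}<\infty$. Rule (4) is fast for every $\rho>1$.

A run *stalls* if $\liminf_k\sigma_k\ge1$. No penalty rule can exclude this: take $C=X^0=I$ and diagonal projectors $U^k$. However, one restart always prevents it; see (R1).

THEOREM 1.1. (i) *Suppose that a run does not stall and that*

$$\sum_{k=0}^\infty(c_0+\cdots+c_k)^{-1/3}=\infty.\tag{5}$$

*Then it has a stationary accumulation point. If $\{\mu_k\}$ is bounded, all accumulation points are stationary. If $\{\mu_k\}$ is unbounded and a stationary accumulation point has rank $r$, the whole sequence converges to it.*

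(ii) *Fix $n>r\ge2$, $\mu_0\ge0$, and a fast rule. There is a nonempty open set of positive definite correlation matrices $C$ for which the run from the standard start has rank $r$ for all large $k$ and has no stationary accumulation point.*

For prescribed penalties and $r\ge2$, condition (5) is thus necessary and sufficient. For example, $c_k=(k+1)^p$ with $p\ge0$ is admissible exactly when $p\le2$. The failure in (ii) can be severe.

THEOREM 1.2. *Fix $\mu_0\ge0$, a fast rule, and $K>0$. For suitable $n$ and $r$, the open set in Theorem* 1.1(ii) *can be chosen so that its runs also satisfy*

$$\liminf_{k\to\infty}\|X^k-C\|>K\min_{X\in\Omega_r}\|X-C\|.$$

Our last theorem shows that, at extreme points, the boundedness required in [7] is also necessary.

THEOREM 1.3. *Suppose that $c_k\ge c_0\rho^k$ with $\rho>1$. Let $Z$ be an accumulation point of a run, and assume that $Z$ has rank $r$ and is an extreme point of $\mathcal E$. Then $Z$ is stationary if and only if $\{\mu_k\}$ is bounded. In the unbounded case, $X^k\to Z$, and $\mu_{k+1}^3/b_k$ eventually lies between two positive constants.*

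The paper is organized as follows. Section 2 studies a single iteration and shows that the rank is identified in finitely many steps when the multipliers of a nonstalling run are unbounded. Section 3 proves Theorem 1.1(i) and gives a modification of (4) that works for all data. Section 4 treats fast rules and proves Theorem 1.3. The examples in section 5 prove Theorems 1.1(ii) and 1.2. We conclude in section 6.

Notation: $\mathcal S^n$ is the space of symmetric matrices of order $n$, and $e$ is the vector of ones. Eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order. $\Pi$ is the projection onto $\mathcal E$, and $\oplus$ denotes a block diagonal sum.

## 2. Preliminaries.

### 2.1. Stationary points.

The matrix $\Pi(C+\mu U)$ minimizes $f(X)+\mu\langle X,I-U\rangle$ over $\mathcal E$. Since the Slater condition holds, $X\in\mathcal E$ equals $\Pi(C+\mu U)$ if and only if there is $y\in\mathbb R^n$ with

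$$M:=C+\operatorname{Diag}(y)-X\preceq\mu(I-U),\qquad MX=\mu(I-U)X.\tag{6}$$

We call $X$ *stationary* if it is the $X$-component of a solution of the KKT system [7, (11)]. This means that $X=\Pi(C+\mu U)$ and $\langle X,I-U\rangle=0$ for some $\mu\ge0$ and some $0\preceq U\preceq I$ of trace $r$. Indeed, the remaining KKT conditions force $\mu\ge0$ [7, Prop. 2.1], and for $\mu\ge0$ they hold with $\nu=0$ and $R=\mu X$ in the notation of [7].

For $X=YY^T\in\mathcal E$, define

$$\gamma(X):=\min_{y}\|(C+\operatorname{Diag}(y)-X)Y\|=\|G(Y)\|,\tag{7}$$

where $G(Y)$ is obtained by removing from each row of $(C-X)Y$ its component along the corresponding unit row of $Y$. The value $\gamma(X)$ is independent of the factor and is continuous in $(C,X)$. On the manifold $\mathcal M$ of $n\times r$ matrices with unit rows, $-2G(Y)$ is the Riemannian gradient of $Y\mapsto f(YY^T)$.

LEMMA 2.1. *A matrix $X$ is stationary if and only if $X\in\Omega_r$ and $\gamma(X)=0$.*

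*Proof.* If $X$ is stationary, then $UX=X$. Hence $\operatorname{rank}(X)\le r$, and (6) gives $MX=0$. Conversely, suppose that $X\in\Omega_r$ has rank $s$ and that $MX=0$ for some $y$. Let $W$ be the projector onto the range of $X$, and put $U:=W+\frac{r-s}{n-s}(I-W)$. Then $I-U$ is a positive multiple of $I-W$, so (6) holds for large $\mu$. □

Let $Z=YY^T\in\mathcal E$ have rank $r$, with $Y\in\mathcal M$, and let $W$ be the projector onto its range. We call $Z$ *face-optimal* if it minimizes $f$ over the face $\{X\in\mathcal E:\langle X,I-W\rangle=0\}$. Stationary points of rank $r$ are face-optimal, since they equal $\Pi(C+\mu W)$ for large $\mu$. So are extreme points of rank $r$, whose face is $\{Z\}$. Recall from [6] that $Z$ is extreme if and only if $\Sigma\mapsto\operatorname{diag}(Y\Sigma Y^T)$ is injective on $\mathcal S^r$.

LEMMA 2.2. *Let $Z$ be face-optimal. For every $\epsilon>0$ there is $\eta>0$ such that*

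$$X\in\mathcal E,\quad\langle X,I-W\rangle\le\eta,\quad f(X)\le f(Z)+\eta\quad\Longrightarrow\quad\|X-Z\|\le\epsilon.$$

*Proof.* Otherwise, compactness would give a second minimizer of the strictly convex function $f$ on the face. □

### 2.2. One iteration.

The optimality condition of (2), together with (3), says that $X^{k+1}=\Pi(C+\mu_{k+1}U^k)$. For $X^k\in\mathcal E$, comparison with $X^k$ gives

$$f(X^{k+1})+\mu_{k+1}t_{k+1}\le f(X^k)+\mu_{k+1}\sigma_k.\tag{8}$$

If $X^{k+1}=YY^T$, then (6) gives $MY=\mu_{k+1}(I-U^k)Y$. Since $\|(I-U^k)Y\|^2=t_{k+1}$, we obtain the first inequality in

$$\gamma(X^{k+1})^2\le\mu_{k+1}^2t_{k+1},\qquad \sigma_{k+1}\le t_{k+1}.\tag{9}$$

The second is Ky Fan's principle. Finally, (3) yields

$$c_k\mu_{k+1}^2t_{k+1}\le\mu_{k+1}^3-\mu_k^3\le3c_k\mu_{k+1}^2t_{k+1}.\tag{10}$$

Thus the cube of the multiplier accumulates the penalties as long as $\gamma$ stays away from zero. This explains the exponent in (5).

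LEMMA 2.3. *If $X^k\in\mathcal E$ and $\mu_{k+1}(1-\sigma_k)\ge n\lambda_1(C)$, then $X^{k+1}\in\Omega_r$.*

*Proof.* Write $U:=U^k$, $\mu:=\mu_{k+1}$, and $X:=X^{k+1}$. From $X^k\preceq nU+\sigma_kI$ we get $U_{ii}\ge(1-\sigma_k)/n$. The diagonal of (6) then gives

$$y_i-\mu\le-\mu U_{ii}\le-\lambda_1(C).$$

Hence $A:=C+\operatorname{Diag}(y)-\mu I\preceq0$. The matrix $S:=\mu(I-U)-M$ satisfies $S\succeq0$, $SX=0$, and $X-S=A+\mu U$. Therefore $\operatorname{rank}(X)$ is the number of positive eigenvalues of $A+\mu U$, which is at most $\operatorname{rank}(U)=r$. □

PROPOSITION 2.4. *A run that does not stall is of one of the following two types.*

(A) *$\{\mu_k\}$ is bounded, and every accumulation point is stationary.*

(B) *$\mu_k\to\infty$, $\sum_k\mu_kt_k<\infty$, and for all large $k$ we have $X^k\in\Omega_r$ and $f(X^{k+1})\le f(X^k)$.*

*Proof.* If $\{\mu_k\}$ is bounded, then $t_k\to0$ by (3). Now (9) and Lemma 2.1 give (A).

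If $\mu_k\to\infty$, then $\liminf\sigma_k<1$ implies that Lemma 2.3 applies at some iteration. At that iteration $\sigma_{k+1}=0$ and $\mu_{k+1}\ge n\lambda_1(C)$, so the lemma applies at all later iterations. The remaining claims in (B) follow from (8). □

(R1) Stalling is easily prevented. For $X^k\in\mathcal E$ and $\mu_k>0$, put $\Phi_k:=f(X^k)/\mu_k+\sigma_k$. Dividing (8) by $\mu_{k+1}$ shows that $\Phi_{k+1}\le\Phi_k$, so the run cannot stall once $\Phi_k<1$. Fix any $\widehat X\in\Omega_r$. At the first $k$ with $\mu_k>f(\widehat X)$, replace $X^k$ by $\widehat X$, which makes $\Phi_k<1$. If there is no such $k$, the multipliers are bounded and $\sigma_k\to0$. Restarting from a feasible point is a device borrowed from Lu and Zhang [10].

## 3. Slowly growing penalties.

We begin with a convergence result that holds for any penalties. Its first step is the usual Łojasiewicz argument for proximal methods (see, e.g., [1]).

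PROPOSITION 3.1. *If a run of type* (B) *has a face-optimal accumulation point $Z$ of rank $r$, then $X^k\to Z$.*

*Proof.* We first show that $\sum_k\sqrt{t_k}<\infty$. Put $h_k:=f(X^k)-f(Z)$, which eventually decreases to $0$. The function $f(YY^T)$ is analytic on the compact manifold $\mathcal M$. The Łojasiewicz inequality [9], applied on a finite cover of a level set, gives $\theta\in[\frac12,1)$ and $\kappa>0$ such that

$$|f(YY^T)-f(Z)|^\theta\le\kappa\|G(Y)\|$$

whenever $|f(YY^T)-f(Z)|$ is small. By (8) and (9), for all large $k$,

$$\mu_{k+1}t_{k+1}\le h_k-h_{k+1},\qquad h_{k+1}^\theta\le\kappa\mu_{k+1}\sqrt{t_{k+1}},\qquad\mu_{k+1}\ge1.$$

If $h_{k+1}>h_k/2$, these inequalities give

$$\sqrt{t_{k+1}}\le2\kappa\,\frac{h_k-h_{k+1}}{h_k^\theta}\le\frac{2\kappa}{1-\theta}\big(h_k^{1-\theta}-h_{k+1}^{1-\theta}\big).$$

Otherwise, $\sqrt{t_{k+1}}\le\sqrt{h_k}\le4(\sqrt{h_k}-\sqrt{h_{k+1}})$. Both bounds are summable.

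Next, if $\lambda_r(X^{k+1})\ge\lambda>0$, then $X^{k+1}\succeq\lambda U^{k+1}$, and so

$$\|U^{k+1}-U^k\|^2=2\langle U^{k+1},I-U^k\rangle\le2t_{k+1}/\lambda.\tag{11}$$

Let $\lambda:=\lambda_r(Z)/2$ and $0<\epsilon\le\lambda$, and take $\eta$ from Lemma 2.2. Choose a large $p$ such that $\|X^p-Z\|\le\epsilon$, $h_p\le\eta$, $t_j\le\eta/2$ for all $j>p$, and

$$n\Big(\|U^p-W\|+\sum_{j>p}\sqrt{2t_j/\lambda}\Big)\le\eta/2.$$

If $X^p,\dots,X^q$ lie within $\epsilon$ of $Z$, then (11) and $\|X^{q+1}\|\le n$ give

$$\langle X^{q+1},I-W\rangle\le t_{q+1}+n\|U^q-W\|\le\eta.$$

By Lemma 2.2, $X^{q+1}$ also lies within $\epsilon$ of $Z$. Induction completes the proof. □

*Proof of Theorem* 1.1(i). By Propositions 2.4 and 3.1, it remains to show that a run of type (B) satisfying (5) has a stationary accumulation point. In view of (9), it suffices to prove $\liminf\mu_k^2t_k=0$.

Suppose not, and put $d_k:=\mu_kt_k$. Since $\sum d_k<\infty$ and $\liminf\mu_kd_k>0$, the reciprocals of the positive $\mu_k$ are summable. For each integer $i\ge1$ with $2^{i-1}>\mu_0$, define

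$$B_i:=\{k:2^i\le\mu_k<2^{i+1}\},\qquad w_i:=\sum_{k:\ 2^{i-1}\le\mu_k<2^{i+1}}d_k.$$

The sets $B_i$ are finite intervals that cover all but finitely many indices. Moreover, $\sum_iw_i<\infty$ and $\sum_i2^{-i}|B_i|<\infty$.

Let $B_i$ be nonempty, let $a:=\min B_i$, and let $a'\ge1$ be the first index with $\mu_{a'}\ge2^{i-1}$. By (3) and the monotonicity of $\{c_k\}$,

$$2^{i-1}\le\mu_a-\mu_{a'-1}=\sum_{j=a'}^a\frac{c_{j-1}d_j}{\mu_j}\le2^{1-i}c_aw_i.$$

Hence $c_a\ge4^{i-1}/w_i$. Since $b_{a+j-1}\ge jc_a$ for $j\ge1$,

$$\sum_{k\in B_i}b_k^{-1/3}\le\tfrac32\,c_a^{-1/3}|B_i|^{2/3}\le\tfrac32\,w_i^{1/3}\big(2^{1-i}|B_i|\big)^{2/3}.$$

The right-hand side is summable in $i$ by Hölder's inequality. This contradicts (5). □

The published method can be repaired with little change.

COROLLARY 3.2. *Use rule* (4) *with $\rho=1$ and $0\le\tau\le1$, together with the restart in* (R1). *Then, for every $C$ and $X^0$, the multipliers are bounded and every accumulation point is stationary.*

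*Proof.* After the possible restart, we have a run that does not stall. The rule gives $c_k\le\kappa(1+\mu_k^2)$ with $\kappa:=\max\{1,c_0\}$. By (3), $\mu_{k+1}^2-\mu_k^2\le2c_k\mu_{k+1}t_{k+1}$, and therefore

$$1+\mu_{k+1}^2\le(1+\mu_k^2)(1+2\kappa\mu_{k+1}t_{k+1}).$$

In a run of type (B), $\sum\mu_kt_k<\infty$ would thus keep $\{\mu_k\}$ bounded, which is a contradiction. Hence the run is of type (A). □

(R2) The stopping test [7, (53)] monitors $\sigma_k$ and $\langle X^k,U^k-U^{k-1}\rangle=t_k-\sigma_k$. Both tend to zero on every run of type (B), whether or not it approaches stationarity. By (9), the quantity $\mu_k\sqrt{t_k}$ bounds the stationarity residual, and it is available at no extra cost.

## 4. Rapidly growing penalties.

### 4.1. Trapping near a nonstationary point.

The next result confines a run to a neighborhood that contains no stationary point. It is uniform in the data and in the penalties.

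PROPOSITION 4.1. *Let $Z\in\mathcal E$ have rank $r$, and suppose that it is face-optimal but not stationary for the data $\overline C$. For every $\epsilon>0$ there are $\delta,\gamma_0>0$ with the following property. Suppose that $\|C-\overline C\|\le\delta$ and that a run for $C$ satisfies, at some index $p$,*

$$X^p\in\Omega_r,\qquad\|X^p-Z\|\le\delta,\qquad\sum_{k\ge p}(\mu_p^3+c_p+\cdots+c_k)^{-1/3}\le\delta.\tag{12}$$

*Then $\operatorname{rank}(X^k)=r$, $\|X^k-Z\|\le\epsilon$, and $\gamma(X^k)\ge\gamma_0$ for all $k\ge p$.*

*Proof.* Here $f$ and $\gamma$ refer to $C$, while $\bar f$ refers to $\overline C$. After decreasing $\epsilon$, we may assume that $\lambda_r(X)\ge\lambda>0$ and $\gamma(X)\ge\gamma_0$, with $0<\gamma_0\le1$, whenever $X\in\mathcal E$, $\|X-Z\|\le\epsilon$, and $\|C-\overline C\|\le\epsilon$. Let $\delta\le\epsilon$. We write $o(1)$ for quantities that tend to zero with $\delta$, uniformly in the run and the indices.

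Put $a_k:=\mu_p^3+c_p+\cdots+c_k$, so that $a_k\ge\delta^{-3}$. We prove by induction on $q\ge p$ that

$$\operatorname{rank}(X^j)=r,\quad\|X^j-Z\|\le\epsilon\quad(p\le j\le q),\qquad \mu_j^3\ge\gamma_0^2a_{j-1}\quad(p<j\le q).$$

The case $q=p$ follows from (12). Assume the claim for $q$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_{j=p+1}^q\sqrt{t_j}\le\Big(\sum_{j=p+1}^q\mu_jt_j\Big)^{1/2}\Big(\sum_{j=p+1}^q\frac1{\mu_j}\Big)^{1/2}\le\big(f(X^p)\gamma_0^{-2/3}\delta\big)^{1/2}=o(1).$$

Since $\|U^p-W\|=o(1)$, (11) gives $\|U^q-W\|=o(1)$.

Comparing the objective of (2) at $X^{q+1}$ and at $X^q$ yields

$$f(X^{q+1})+\mu_qt_{q+1}+\tfrac12c_qt_{q+1}^2\le f(X^q)\le f(X^p).$$

We have $\mu_q^3+c_q\ge\gamma_0^2\delta^{-3}$, both for $q=p$ and for $q>p$. Hence $t_{q+1}=o(1)$. It follows that

$$\langle X^{q+1},I-W\rangle=o(1),\qquad \bar f(X^{q+1})\le\bar f(Z)+o(1).$$

For small $\delta$, Lemma 2.2 gives $\|X^{q+1}-Z\|\le\epsilon$. Now (9) and (10) imply

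$$\mu_{q+1}^3\ge\mu_q^3+\gamma_0^2c_q\ge\gamma_0^2a_q\ge\gamma_0^2\delta^{-3}.$$

For small $\delta$, Lemma 2.3 gives $\operatorname{rank}(X^{q+1})\le r$. Equality holds because $\lambda_r(X^{q+1})\ge\lambda$. □

COROLLARY 4.2. *Let the rule be fast, and let the standard start be defined and continuous near $\overline C$. Suppose that the run for $\overline C$ from this start satisfies $\lambda_r(X^k)>\lambda_{r+1}(X^k)$ for all $k$ and converges to a matrix $Z$ as in Proposition* 4.1. *Let $\epsilon>0$. Then, for all $C$ near $\overline C$, the run from the standard start eventually has rank $r$, eventually stays within $\epsilon$ of $Z$, and has no stationary accumulation point.*

*Proof.* Take $\delta$ from Proposition 4.1 and consider the run for $\overline C$. Since $\gamma(X^k)\to\gamma(Z)>0$ and $\hat b_k\to\infty$, (9) and (10) give $\kappa\in(0,1)$ with $\mu_p^3>\kappa\hat b_{p-1}$ for all large $p$. Fix $p$ so large that $\kappa^{-1/3}\sum_{k\ge p}\hat b_k^{-1/3}\le\delta$ and

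$$\mu_p^3>\kappa\hat b_{p-1},\qquad\|X^p-Z\|<\delta,\qquad\mu_p(1-\sigma_{p-1})>n\lambda_1(\overline C).$$

The first $p$ iterations depend continuously on $C$, because the eigenvalue gaps are positive, (2) is strongly convex, and the rule is continuous. Hence the three strict inequalities persist for $C$ near $\overline C$. The first gives $\mu_p^3+c_p+\cdots+c_k\ge\kappa\hat b_k$, and the third gives $X^p\in\Omega_r$ by Lemma 2.3. Thus (12) holds. □

### 4.2. Behavior at an extreme point.

Write $\gamma_k:=\gamma(X^k)$.

LEMMA 4.3. *Suppose that $X^k\in\Omega_r$ and $\mu_k>0$ for large $k$, and that $X^k$ converges to an extreme point $Z$ of rank $r$. Then there is $\kappa>0$ such that, for all large $k$,*

$$\mu_{k+1}\sqrt{t_{k+1}}\le\kappa\gamma_{k+1},\qquad\gamma_k\le(1+\kappa/\mu_{k+1})\,\gamma_{k+1}.\tag{13}$$

*Proof.* Put $\mu:=\mu_{k+1}$ and $t:=t_{k+1}$. Since $U^k\to W$, we have $t\to0$. Write $X^k=YY^T$ and $X^{k+1}=VV^T$ with $Y,V\in\mathcal M$. Then

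$$V=YA+E,\qquad E:=(I-U^k)V,\qquad\|E\|^2=t.$$

After multiplying $V$ on the right by an orthogonal matrix, we may assume that $A$ is symmetric positive semidefinite.

The rows of $Y$ and $V$ are unit vectors, so $\|\operatorname{diag}(Y(A^2-I)Y^T)\|\le3\sqrt t$ when $t\le1$. Because $Z$ is extreme, the maps $\Sigma\mapsto\operatorname{diag}(Y\Sigma Y^T)$ have smallest singular value bounded away from zero for large $k$. Since $\|A-I\|\le\|A^2-I\|$, the difference $\Delta:=V-Y$ satisfies $\|\Delta\|\le\kappa_1\sqrt t$ for a constant $\kappa_1$.

By (6), $\mu E=MV=G(V)+DV$, where $D$ is diagonal and $|D_{ii}|\le\mu\sqrt t$. Also, $\langle E,\Delta\rangle=t$, and the rows satisfy $\langle V_{i\cdot},\Delta_{i\cdot}\rangle=\frac12\|\Delta_{i\cdot}\|^2$. Taking the inner product with $\Delta$ gives

$$\mu t\le\kappa_1\gamma_{k+1}\sqrt t+\tfrac12\kappa_1^2\mu t^{3/2}.$$

Once $\kappa_1^2\sqrt t\le1$, we obtain $\mu\sqrt t\le2\kappa_1\gamma_{k+1}$. Finally, $G$ is Lipschitz on $\mathcal M$, say with constant $\kappa_2$. Hence $\gamma_k\le\gamma_{k+1}+\kappa_1\kappa_2\sqrt t$, which gives the second inequality. □

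*Proof of Theorem* 1.3. The run does not stall, since $\sigma_k\to0$ along a subsequence. If $\{\mu_k\}$ is bounded, then $Z$ is stationary by Proposition 2.4.

Otherwise, the run is of type (B), and $X^k\to Z$ by Proposition 3.1. Infinitely many $t_k$ are positive, so (13) provides a large $p$ with $\gamma_p>0$ and

$$\gamma_k\ge\gamma_p\exp\Big(-\kappa\sum_{j=p+1}^k\frac1{\mu_j}\Big),\qquad k\ge p.\tag{14}$$

As $\mu_j\to\infty$, the right-hand side is $\exp(-o(k))$. By (9) and (10), $\mu_{k+1}^3\ge c_0\rho^k\gamma_{k+1}^2$. Thus $\mu_k$ grows at least geometrically, and the sum in (14) is bounded. Consequently, $\gamma(Z)>0$.

By (9) and (13), $\mu_k^2t_k$ eventually lies between two positive constants. Summing (10) proves the last assertion. □

(R3) Superlinear convergence of the outer iteration is raised as a possibility in [7, sect. 5.4]. Under the hypotheses of Lemma 4.3, (13) gives $\gamma_{k+1}\ge q\gamma_k$ for some $q>0$ and all large $k$. In that setting, a nonzero residual cannot decrease superlinearly for any choice of penalties.

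## 5. Examples.

Both families below are treated analytically. Throughout this section, $\mu_0\ge0$ and a fast rule are fixed.

### 5.1. Proof of Theorem 1.1(ii).

(a) *The data.* Write $n-r+2=2N_1+N_2$ with $N_1\ge1$ and $N_2\in\{1,2\}$, and put $\ell:=2N_1/N_2\ge1$. Divide the first $n-r+2$ indices into two outer groups of size $N_1$ and a middle group of size $N_2$. Let $g_1$ and $g_2$ be the normalized indicator vectors of all outer indices and of the middle group, respectively. Let $g_3$ be $g_1$ with its sign reversed on the second outer group. Define

$$X(u,w):=N_2\big[wg_1g_1^T+u(g_1g_2^T+g_2g_1^T)+g_2g_2^T+(\ell-w)g_3g_3^T\big]\oplus I_{r-2}.$$

This is a correlation matrix exactly when $u^2\le w\le\ell$. We take $\overline C:=X(\alpha,\frac12)$, so that

$$f(X(u,w))=N_2^2\big[(u-\alpha)^2+(w-\tfrac12)^2\big].$$

To choose $\alpha>0$, put $\beta_j:=(1+\alpha^2\hat b_j/8)^{-1/3}$. By dominated convergence,

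$$\alpha^{2/3}\sum_j\beta_j=2\sum_j(8\alpha^{-2}+\hat b_j)^{-1/3}\to0\qquad\text{as }\alpha\downarrow0.$$

We may therefore fix $\alpha$ such that

$$5\alpha+4\alpha\sum_{j\ge0}\beta_j\le\omega:=(\alpha/4)^{1/3}\le\tfrac12.\tag{15}$$

(b) *The eigenspaces and the start.* Let $u>0$ and $u^2\le w\le\frac12$. The matrix $\begin{bmatrix}w&u\\u&1\end{bmatrix}$ has smallest eigenvalue $\lambda\in[0,w)$, with eigenvector $(1,-s)^T$, where

$$s:=u/(1-\lambda)\ge u.$$

We call $s$ the *slope* of $X(u,w)$. We have $\lambda_{r+1}(X(u,w))=N_2\lambda<N_2/2\le\lambda_r(X(u,w))$. The leading projector is

$$U=(vv^T+g_3g_3^T)\oplus I_{r-2},\qquad v:=(sg_1+g_2)/\sqrt{1+s^2}.$$

The slope of $\overline C$ satisfies $s<2\alpha$. Spectral truncation replaces its $2\times2$ block by $d(s,1)^T(s,1)$ with $0<d\le1$. The outer diagonal entries then equal $(ds^2+\ell-\frac12)/\ell\ge\frac12$, and the middle ones equal $d$. Hence the standard start is continuous near $\overline C$, and

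$$X^0=X(u_0,u_0^2),\qquad0<u_0\le\sqrt2\,s<3\alpha.$$

(c) *Reduction of the subproblem.* For $U$ as in (b) and $\mu\ge0$, we claim that $\Pi(\overline C+\mu U)$ again has the form $X(u,w)$. By uniqueness, it is invariant under sign changes of the last $r-2$ coordinates and under exchange of the outer groups. It thus suffices to show, for $r=2$, that its range lies in the space $\mathcal V$ of vectors that are constant on each group.

Let $X$ be the nearest matrix to $\overline C+\mu U$ among the correlation matrices with range in $\mathcal V$. This reduced problem satisfies the Slater condition. Hence there is a groupwise constant vector $z$ such that $S:=X-\overline C-\mu U-\operatorname{Diag}(z)$ is positive semidefinite on $\mathcal V$ and $SX=0$. For the normalized indicator $g$ of a group, $g^T(X-\overline C)g=0$. So $g^TSg\ge0$ forces $z\le0$ on that group. The matrix $S$ leaves $\mathcal V^\perp$ invariant and acts there as $-\operatorname{Diag}(z)$. Therefore $S\succeq0$ and $X=\Pi(\overline C+\mu U)$, as claimed.

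Put $\nu_k:=\mu_k/N_2$. If $X^k$ has slope $s$ and $m:=\nu_{k+1}/(1+s^2)$, then $X^{k+1}=X(u,w)$, where $(u,w)$ solves

$$\min\ (u-\alpha)^2+(w-\tfrac12)^2+m(w-2su)\quad\text{s.t.}\quad u^2\le w\le\ell.\tag{16}$$

The multiplier update becomes

$$\nu_{k+1}-\nu_k=\frac{c_k\zeta}{1+s^2},\qquad\zeta:=(w-u^2)+(u-s)^2.\tag{17}$$

(d) *The run.* With $\hat b_{-1}:=0$, we show by induction that $X^k=X(u_k,w_k)$ with $u_k>0$ and $w_k\le\frac12$, and that its slope $s_k$ and the multiplier satisfy

$$s_k\le3\alpha+4\alpha\sum_{j<k}\beta_j,\qquad(1+\nu_k)^3\ge1+\alpha^2\hat b_{k-1}/8.\tag{18}$$

The case $k=0$ is in (b). Assume (18), so that $s:=s_k\le\omega-2\alpha$ by (15). If the constraint $w\le\ell$ is omitted, the solution of (16) satisfies

$$(m+2w)u=\alpha+ms,\qquad m+2w\ge1,\tag{19}$$

with equality in the second relation unless $w=u^2$. Since $m+2w\ge\max\{1,m\}$, we get $0<u\le s+2\alpha/(1+m)\le\omega$. Also, $w$ equals $u^2$ or $(1-m)/2$. Thus $w\le\frac12$, and the omitted constraint holds.

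If $w=u^2$, then $s_{k+1}=u$. Otherwise, $m<1$, $u=\alpha+ms$, and $1-\lambda\ge1-w=(1+m)/2$. In both cases,

$$s_{k+1}\le s+\frac{2\alpha}{1+m}\le s+\frac{4\alpha}{1+\nu_{k+1}}.\tag{20}$$

Using (19), $2u\le1$, and $\zeta\le1$, we find

$$\frac\alpha2\le\alpha-2u^3=m(u-s)+2u(w-u^2)\le(1+m)\sqrt\zeta.\tag{21}$$

Together with (17), this gives

$$(1+\nu_{k+1})^3-(1+\nu_k)^3\ge(1+\nu_{k+1})^2(\nu_{k+1}-\nu_k)\ge\hat c_k\alpha^2/8.$$

This proves the second part of (18) for $k+1$. The first part then follows from (20).

(e) *The limit.* By (18), $m\to\infty$, so $w_k=u_k^2$ and $s_k=u_k$ for large $k$. By (21), $u_k$ eventually increases. It therefore converges to some $\bar u\in(0,\omega]$, and $X^k\to Z:=X(\bar u,\bar u^2)$.

Near $\bar u$, the rank-$r$ matrices $X(u,u^2)$ have the smooth factor

$$\sqrt{N_2}\,\big[\,ug_1+g_2,\ \ \sqrt{\ell-u^2}\,g_3\,\big]\oplus I_{r-2}.$$

The derivative of $f$ along this curve at $\bar u$ is $N_2^2(4\bar u^3-2\alpha)\le-N_2^2\alpha$. Hence $Z$ is not stationary.

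The first block of the factor has three pairwise nonparallel rows in $\mathbb R^2$, so the first block of $Z$ is an extreme correlation matrix. Every matrix in the face of $Z$ shares this block. All other entries of $Z$ agree with those of $\overline C$, so $Z$ is face-optimal.

Corollary 4.2 now applies. Every neighborhood of $\overline C$ contains a nonempty open set of positive definite correlation matrices, and the proof is complete. □

(R4) For a concrete instance, take $r=2$,

$$\overline C=\begin{bmatrix}1&a&-1/2\\a&1&a\\-1/2&a&1\end{bmatrix},\qquad a=10^{-5},$$

and the values $\mu_0=0$, $c_0=1$, $\rho=1.2658$ used in [7]. Here $\alpha=\sqrt2\,a$, and $\alpha^2\rho^j/8\ge1$ for $j\ge104$. Hence $\sum_j\beta_j\le104+(1-\rho^{-1/3})^{-1}<118$, and (15) holds. By (18), the limit has $Z_{12}<0.0048$. Yet $f$ keeps decreasing along the curve in (e) until $X_{12}=(a/4)^{1/3}>0.0135$.

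### 5.2. Proof of Theorem 1.2.

The idea is that a single multiplier serves all blocks of a block diagonal problem. Repeating a block $L$ times multiplies the effective penalty by $L$, and this traps the run near its start.

(a) *A block on which the standard start is poor.* Choose an integer $N\ge\max\{2,20K^2\}$. Let $C_0$ be the Gram matrix of the $N+3$ unit vectors

$$(1,0,0)\ \ (N\text{ times}),\qquad(0,1,0),\qquad(\tfrac23,\tfrac23,\tfrac13),\qquad(\tfrac23,\tfrac23,-\tfrac13).$$

In the matrix with these rows, the third column has squared norm $2/9$ and is orthogonal to the first two. The Gram matrix of the first two columns dominates $I$. Spectral truncation to rank two therefore deletes the third coordinate. The standard start $Z_0=YY^T$ has the rows

$$(1,0)\ \ (N\text{ times}),\qquad(0,1),\qquad(1,1)/\sqrt2\ \ (\text{twice}).$$

These contain three pairwise nonparallel vectors, so $Z_0$ is extreme. The last row of $(C_0-Z_0)Y$ is

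$$\big(\tfrac23-\tfrac1{\sqrt2}\big)(N,1)-\tfrac{2}{9\sqrt2}(1,1).$$

It is not parallel to $(1,1)$, so $Z_0$ is not stationary. Furthermore,

$$\|Z_0-C_0\|^2\ge4N\big(\tfrac1{\sqrt2}-\tfrac23\big)^2>\frac N{160}.\tag{22}$$

Replacing the last two rows of $Y$ by $(2,\sqrt5)/3$ gives a rank-two correlation matrix $Z_1$ with

$$\|Z_1-C_0\|^2=4\Big(\frac{\sqrt5-2}{3}\Big)^2+2\Big(\frac29\Big)^2<\frac18.\tag{23}$$

(b) *Repetition of the block.* Let $\overline C$ be the direct sum of $L$ copies of $C_0$, so that $n=L(N+3)$, and let $r:=2L$. The standard start is the direct sum of $L$ copies of $Z_0$, and it is continuous near $\overline C$.

Choose $\epsilon>0$ so small that every rank-two correlation matrix within $\epsilon$ of $Z_0$ is extreme and has squared distance greater than $N/160$ from $C_0$. Take $\delta$ from Proposition 4.1 for $(C_0,Z_0,\epsilon)$, and choose $L$ with

$$L^{-1/3}\sum_k\hat b_k^{-1/3}\le\delta.$$

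Consider the rank-two run $\{X_0^k\}$ for $C_0$, with start $Z_0$, initial multiplier $\mu_0$, and penalties $Lc_k(\mu_0,\dots,\mu_k)$. It satisfies (12) with $p=0$. All its iterates therefore have rank two, lie within $\epsilon$ of $Z_0$, and have residual at least $\gamma_0$. By Propositions 2.4 and 3.1, it converges to a nonstationary extreme point $Z_\infty$ of rank two.

We claim that the run for $\overline C$ consists of $L$ copies of $X_0^k$, with the same multipliers. Suppose that this holds at iteration $k$. Then (2) is invariant under permutations and sign changes of the blocks, so its solution is block diagonal with equal blocks. On such matrices, the objective of (2) is $L$ times the objective for one block with penalty $Lc_k$. The updates (3) agree as well, which proves the claim.

The run thus converges to the direct sum $Z$ of $L$ copies of $Z_\infty$, and $\gamma(Z)=\sqrt L\,\gamma(Z_\infty)>0$. Every matrix in the face of $Z$ has the same diagonal blocks as $Z$, and the off-diagonal blocks of $Z$ and $\overline C$ are zero. Hence $Z$ is face-optimal. By (22), (23), and the choice of $\epsilon$,

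$$\|Z-\overline C\|^2>\frac{LN}{160}\ge K^2\frac L8>K^2\min_{X\in\Omega_r}\|X-\overline C\|^2.$$

The strict inequality between the two ends persists under small changes of $Z$ and $\overline C$. Corollary 4.2 completes the proof. □

(R5) For $\overline C$ itself, every iterate is feasible and exceeds the optimal distance by a factor greater than $K$. Neither a different stopping test nor the final modified PCA step of [7] can remove this error.

## 6. Conclusion.

For $r\ge2$, exactly solved subproblems, and prescribed nondecreasing penalties, condition (5) decides whether all nonstalling runs of the sequential semismooth Newton method have a stationary accumulation point. Rule (4) violates the condition for every $\rho>1$. Our examples do not contradict the conditional Theorem 3.2 of [7]. They show that its hypothesis fails on open sets of data, and that its conclusion fails with it. Taking $\rho=1$ and $\tau\le1$, with at most one restart, restores the guarantee for all data.

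Two questions remain. The first is whether the restart is ever needed for generic data, that is, whether the standard start stalls only on a null set of matrices $C$. The second is how often trapping occurs in practice. Table 2 of [7] reports much larger objective values from random starts and attributes them to other local minima. Proposition 4.1 offers a second possible explanation, which we have not tested. Monitoring $\gamma(X^k)$ on those problems would distinguish between the two.
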